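# On the complexity of identifying the optimal partition in semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The optimal partition of a semidefinite optimization problem can be approximated from the central path, at a cost governed by a condition number σ, the degree of singularity, and an error bound constant. We ask how hard this task is for an arbitrary algorithm. For rational problems supplied with an interior solution, we prove that it is polynomial-time equivalent to exact semidefinite feasibility. Even the coarsest approximation remains this hard on problems with σ = 1, degree of singularity two, a well-centered interior solution, and unique primal and dual optimal solutions of ranks at most four and one. Degree two is the threshold: at degree at most one, a polynomial-time approximation exists once a positive lower bound on σ is part of the input. For the converse, we show that any polynomial-length computation which solves semidefinite problems exactly and adaptively, possibly with irrational intermediate data, can be written as one linear matrix inequality of polynomial size. Consequently, polynomial-time Turing reductions to semidefinite feasibility can be replaced by many-one reductions. Deciding strict complementarity and bounding the degree of singularity are both many-one equivalent to semidefinite feasibility.

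**KEYWORDS**

Semidefinite optimization; Optimal partition; Degree of singularity; Exact semidefinite feasibility; Moment relaxation

## 1. Introduction

Let $C,A^1,\dots,A^m$ be real symmetric matrices of order $n$, let $b\in\mathbb R^m$, and write $C\bullet X:=\operatorname{trace}(CX)$. These data define the semidefinite optimization (SDO) problems

$$(P)\qquad \min\{C\bullet X \mid A^i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\},$$

$$(D)\qquad \max\Big\{b^Ty \;\Big|\; \sum_{i=1}^m y_iA^i+S=C,\ S\succeq0\Big\}.$$

Whenever we speak of the optimal partition, two assumptions are in force.

**Assumption 1.** The matrices $A^1,\dots,A^m$ are linearly independent.

**Assumption 2.** There is an *interior solution*, that is, a feasible $(X^\circ,y^\circ,S^\circ)$ with $X^\circ,S^\circ\succ0$.

The optimal sets $\mathcal P^*$ and $\mathcal D^*$ are then nonempty and compact, and the two problems share an optimal value $\zeta$. An optimal solution $(X^*,y^*,S^*)$ is *maximally complementary* if $X^*$ and $S^*$ have the largest possible ranks. The ranges $\mathcal B$ of $X^*$ and $\mathcal N$ of $S^*$ are orthogonal and do not depend on the choice of such a solution. With $\mathcal T:=(\mathcal B+\mathcal N)^\perp$, the triple $(\mathcal B,\mathcal T,\mathcal N)$ is the *optimal partition*. Its dimensions are $n_{\mathcal B},n_{\mathcal T},n_{\mathcal N}$. *Strict complementarity* means $\mathcal T=\{0\}$.

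Let $Q_{\mathcal B}$ and $Q_{\mathcal N}$ be orthonormal bases of $\mathcal B$ and $\mathcal N$. The condition number of the partition is $\sigma:=\min\{\sigma_{\mathcal B},\sigma_{\mathcal N}\}$, where

$$\sigma_{\mathcal B}:=\max_{X\in\mathcal P^*}\lambda_{\min}(Q_{\mathcal B}^TXQ_{\mathcal B}),\qquad \sigma_{\mathcal N}:=\max_{(y,S)\in\mathcal D^*}\lambda_{\min}(Q_{\mathcal N}^TSQ_{\mathcal N}),$$

and a zero subspace contributes $\infty$.

Our benchmark is the *semidefinite feasibility problem* (SDFP): given rational $A^i$ and $b$, with no further assumption, decide whether $(P)$ is feasible. Running times refer to the Turing model. Unless stated otherwise, a reduction is a polynomial-time many-one reduction. A problem is *SDFP-complete* if it reduces to SDFP and SDFP reduces to it.

### 1.1. Motivation and related works

The central solution $(X^\mu,y^\mu,S^\mu)$ is the interior solution with $X^\mu S^\mu=\mu I$. In linear optimization it reveals the optimal partition once $\mu<\sigma^2/n^2$, and this is the basis of finite termination (Ye 1992; Roos et al. 2005). For SDO, Theorem 3.9 of Mohammad-Nezhad and Terlaky (2018) sorts the eigenvectors of a central solution into approximations of $\mathcal B$, $\mathcal T$ and $\mathcal N$ once

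$$\mu<\min\Big\{\frac1n\Big(\frac{\sigma}{c\,n^{3/2}}\Big)^{1/\gamma},\ \frac{\sigma^2}{n^2},\ \hat\mu\Big\}.\tag{1}$$

Here $\gamma=2^{-d}$, where $d$ is the degree of singularity, $c$ is the constant in the error bound of Sturm (2000), and $\hat\mu$ comes from Hoffman constants. They interpret the resulting iteration bound as a sign that the task is much harder than in linear optimization, and they leave the size of $c$ open.

Later work has studied the convergence of central paths (Sremac et al. 2021; Basu and Mohammad-Nezhad 2022; Mohammad-Nezhad et al. 2026) and the structure of problems without strict complementarity (Pataki 2026). A bound such as (1), however, concerns one family of methods. It leaves open whether some other algorithm approximates the partition in time polynomial in the input size and $\log(1/\sigma)$, at least when $d$ is small.

To our knowledge, it is still unknown whether SDFP belongs to P, or even to NP. The exact duality theory of Ramana (1997) reduces the complement of SDFP to SDFP. Porkolab and Khachiyan (1997) gave polynomial algorithms in fixed dimension. Tarasov and Vyalyi (2008) showed that SDFP is at least as hard as comparing numbers given by arithmetic circuits, the problem PosSLP of Allender et al. (2009). Bodirsky et al. (2025) showed that it is at least as hard as simple stochastic games.

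Closest to our subject, Bhardwaj et al. (2026) relate the recognition of optimal faces of exact Max-Cut relaxations to SDFP. They also encode comparisons of sums of square roots in the strict complementarity of such relaxations. We know of no earlier hardness result for the optimal partition which keeps $\sigma$ away from zero.

### 1.2. Contributions

Our main result, Theorem 4.8, converts any instance of SDFP into an SDO problem which has

- $\sigma=1$, and primal and dual degrees of singularity equal to two;
- unique primal and dual optimal solutions, with $n_{\mathcal B}\le4$ and $n_{\mathcal N}=1$;
- a known interior solution with $\frac12I\preceq X^\circ,S^\circ\preceq\frac32I$.

The first unit vector lies in $\mathcal B$ if the instance is feasible, and in $\mathcal T$ otherwise. Thus, unless SDFP belongs to P, no algorithm approximates the partition in polynomial time, even for fixed $\sigma$ and $\gamma$. Proposition 2.3 shows that the situation is different at degree at most one.

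The difficulty is that feasible matrices of a general instance may have doubly exponentially small positive eigenvalues, which a direct embedding passes on to $\sigma$. We move these numbers from the eigenvalues into the entries of a matrix of rank two, while keeping the problem convex.

Theorem 3.5 supplies the converse. It replaces a whole sequence of exact semidefinite computations, in which the output of one may form the constraint matrices of the next, by a single linear matrix inequality (LMI) of polynomial size. This extends Ramana's closure under complement to closure under all polynomial-time Turing reductions (Corollary 3.6). Together, the two theorems determine the complexity of the optimal partition, strict complementarity, and the degree of singularity relative to SDFP (Corollaries 4.9 and 4.10).

We use several known tools. The certificates in Section 3.2 are those of facial reduction and of Ramana's dual (Borwein and Wolkowicz 1981; Ramana et al. 1997). The moment relaxation is due to Lasserre (2001), and the ideal-like behavior of kernels of moment matrices is described by Lasserre et al. (2008). Propagating a certificate for $-f^2$ through a derivation follows an idea of Berkholz (2018). The rational map in Section 4.2 comes from the scaled Newton iteration for the sign function, the simplest of Zolotarev's approximations; see Nakatsukasa and Freund (2016).

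### 1.3. Organization of the paper

Section 2 reviews the degree of singularity and treats the strictly complementary case. Section 3 reduces the optimal partition to SDFP. Section 4 proves the reverse reduction. Section 5 lists the limits of the results and some open questions.### 1.4. Notation

We write $\mathbb S^n$ for the symmetric matrices of order $n$, $\mathbb S^n_+$ for the positive semidefinite ones, and $\oplus$ for the block diagonal sum. The unit vectors are $e_i$. The symbol $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_2$ is the spectral norm. The range of $X$ is $\mathcal R(X)$, and $\operatorname{Proj}_{\mathcal V}$ is the orthogonal projector onto $\mathcal V$. The distance between two subspaces is the spectral norm of the difference of their projectors. Finally, $\mathbb R[z]_k$ is the space of polynomials of degree at most $k$ in $z=(z_1,\dots,z_N)$.

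## 2. The optimal partition and the degree of singularity

Let $\mathcal L\subseteq\mathbb S^n$ be a linear subspace. We use the standard theorem of the alternative:

$$\mathcal L\text{ contains a positive definite matrix}\iff\mathcal L^\perp\cap\mathbb S^n_+=\{0\}.\tag{2}$$

Let $\mathcal R(\mathcal L)$ be the range of a matrix of maximal rank in $\mathcal L\cap\mathbb S^n_+$. It contains the range of every matrix in this cone. Define

$$\Pi(\mathcal L):=\operatorname{Proj}_{\mathcal R(\mathcal L)},\qquad \Xi(\mathcal L):=\operatorname{argmin}\{\|Y\|\mid Y\in\mathcal L,\ Y\succeq\Pi(\mathcal L)\}.$$

Thus $\Xi(\mathcal L)$ is a canonical matrix of maximal rank in $\mathcal L\cap\mathbb S^n_+$.

Suppose that $\mathcal V\supseteq\mathcal R(\mathcal L)$ is a subspace of $\mathbb R^n$, and that $Z\in\mathcal L^\perp$ is positive semidefinite on $\mathcal V$. A *facial reduction step* replaces $\mathcal V$ by $\{v\in\mathcal V\mid v^TZv=0\}$, which still contains $\mathcal R(\mathcal L)$. The *degree of singularity* $d(\mathcal L)$ is the least number of steps that lead from $\mathbb R^n$ to $\mathcal R(\mathcal L)$. The next two lemmas are standard.

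**Lemma 2.1.** *Let*

$$P_0:=I,\qquad P_k:=P_{k-1}-\Pi(P_{k-1}\mathcal L^\perp P_{k-1}),\quad k=1,\dots,n.\tag{3}$$

*Then $P_n=\Pi(\mathcal L)$, and $d(\mathcal L)$ is the number of indices $k$ with $P_k\ne P_{k-1}$.*

*Proof.* Formula (3) describes the step in which $P_{k-1}ZP_{k-1}$ has maximal rank. Among the symmetric matrices with range in $\mathcal R(P_{k-1})$, the members of $\mathcal L$ form the orthogonal complement of $P_{k-1}\mathcal L^\perp P_{k-1}$. By (2), the rank drops unless $P_{k-1}=\Pi(\mathcal L)$.

If $\mathcal V_k$ results from any $k$ steps, then $\mathcal R(P_k)\subseteq\mathcal V_k$ by induction. Indeed, a matrix $Z\in\mathcal L^\perp$ which is positive semidefinite on $\mathcal V_{k-1}$ is so on $\mathcal R(P_{k-1})$, and its quadratic form therefore vanishes on $\mathcal R(P_k)$. □

The primal and dual degrees of singularity are those of the subspaces

$$\mathcal L_P:=\{X\mid A^i\bullet X=\tau b_i\ \forall i,\ C\bullet X=\tau\zeta\text{ for some }\tau\},\qquad \mathcal L_D:=\Big\{\tau C-\sum_iy_iA^i\;\Big|\;b^Ty=\tau\zeta\Big\}.$$

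These are the subspaces that determine $\gamma$ in (1). They are orthogonal complements of each other.

**Lemma 2.2.** *We have $\mathcal R(\mathcal L_P)=\mathcal B$ and $\mathcal R(\mathcal L_D)=\mathcal N$. Each of the conditions $d(\mathcal L_P)\le1$ and $d(\mathcal L_D)\le1$ is equivalent to $\mathcal T=\{0\}$.*

*Proof.* If $0\ne X\in\mathcal L_P\cap\mathbb S^n_+$, then $0<X\bullet S^\circ=\tau(\zeta-b^Ty^\circ)$. Hence $\tau>0$ and $X/\tau\in\mathcal P^*$. The dual argument is the same. For $\mathcal L_P$, formula (3) now gives $P_1=I-\operatorname{Proj}_{\mathcal N}$, which equals $\operatorname{Proj}_{\mathcal B}$ exactly when $\mathcal T=\{0\}$. The case of $\mathcal L_D$ is symmetric. □

For comparison with Theorem 4.8, we record a Turing model version of Remark 7 of Mohammad-Nezhad and Terlaky (2018).

**Proposition 2.3.** *Suppose we are given a rational SDO problem with $\mathcal T=\{0\}$, a rational interior solution, and rationals $\sigma_0,\varepsilon\in(0,1]$ with $\sigma_0\le\sigma$. Then a matrix within distance $\varepsilon$ of $\operatorname{Proj}_{\mathcal B}$ can be computed in time polynomial in the length of this input.*

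*Proof.* Put $\eta:=X^\circ\bullet S^\circ$. Feasible solutions satisfy $X\bullet S^\circ+X^\circ\bullet S=X\bullet S+\eta$. Those with gap at most $\eta$ therefore have $\|X\|,\|S\|\le R$, for a computable $R$ of polynomial length.

Let $\bar X$ and $\bar S$ attain $\sigma_{\mathcal B}$ and $\sigma_{\mathcal N}$. For $0<\nu\le\frac14$, consider the convex set of feasible solutions with

$$C\bullet X-b^Ty\le2\nu\eta,\qquad X+S\succeq\tfrac12\sigma_0I.$$

Within the affine space of the linear constraints, it contains a ball around $(1-\nu)(\bar X,\bar S)+\nu(X^\circ,S^\circ)$. The radius can be taken as $\nu2^{-L}$, with $L$ polynomial in the input length. The ellipsoid method (Grötschel et al. 1988) thus finds a rational member $(X,S)$ in time polynomial in the input length and $\log(1/\nu)$.

Since $X\bullet\bar S+\bar X\bullet S=X\bullet S$, both $\|\operatorname{Proj}_{\mathcal N}X\|^2$ and $\|\operatorname{Proj}_{\mathcal B}S\|^2$ are at most $2R\nu\eta/\sigma_0$. Hence

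$$X(X+S)^{-1}-\operatorname{Proj}_{\mathcal B}=(\operatorname{Proj}_{\mathcal N}X-\operatorname{Proj}_{\mathcal B}S)(X+S)^{-1}$$

has norm at most $(4/\sigma_0)\sqrt{2R\nu\eta/\sigma_0}$. This is at most $\varepsilon$ for a value of $\nu$ of polynomial length. □

## 3. On the reduction of the optimal partition to a single LMI

Each step of (3) is a semidefinite computation whose data are outputs of earlier steps. If those outputs are treated as unknowns, the constraints become nonconvex. We show that a moment relaxation of fixed order nevertheless determines all the outputs, however many steps there are.

### 3.1. Truncated ideals

**Definition 3.1.** A *truncated ideal* is a linear subspace $\mathcal K\subseteq\mathbb R[z]_4$ such that $z_if\in\mathcal K$ for all $i$ whenever $f\in\mathcal K$ and $\deg f\le3$. It is *real* if, for $f_j\in\mathbb R[z]_2$, the inclusion $\sum_jf_j^2\in\mathcal K$ implies that every $f_j\in\mathcal K$.

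We write $f\equiv f'$ for $f-f'\in\mathcal K$, entrywise in the case of matrices. We say that $\mathcal K$ *contains* an equation if its two sides are congruent. Given a point $z^*$, a star denotes evaluation at $z^*$, and a variable $z_i$ is *determined* if $z_i\equiv z_i^*$.

Two rules follow at once from the definition.

- **Multiplication.** If $f\equiv0$ and $\deg f+\deg f'\le4$, then $ff'\equiv0$.
- **Substitution.** Replacing determined variables by their values does not change the congruence class of a polynomial of degree at most four.

In particular, a block $w$ of variables is determined if $\mathcal K$ contains equations which, after substitution, become $J(w-w^*)=0$ for a constant injective linear map $J$.

### 3.2. A polynomial system for $\Pi(\mathcal L)$ and $\Xi(\mathcal L)$

Consider symmetric matrices $G_1,\dots,G_p,P,Y$ and square matrices $V,M,Q_1,\dots,Q_n,U_1,\dots,U_{n+1}$, all of order $n$. Their entries are variables, as are the scalars $u_{kj}$ and $w_j$. With $Q_0:=0$, we impose

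$$Y=P^2+VV^T,\qquad G_j\bullet Y=0\quad(j=1,\dots,p),\tag{4}$$

$$\sum_ju_{kj}G_j=Q_kQ_k^T+Q_{k-1}U_k+U_k^TQ_{k-1}^T\quad(k=1,\dots,n),\qquad I-P=Q_nU_{n+1},\tag{5}$$

$$Y=MM^T+P\Big(\sum_jw_jG_j\Big)P,\qquad M^TV=0.\tag{6}$$

All these equations have degree at most four.

**Lemma 3.2.** *Fix real values of $G_1,\dots,G_p$, and let $\mathcal L$ be the orthogonal complement of their span. Then (4)–(6) has a solution with $P=\Pi(\mathcal L)$ and $Y=\Xi(\mathcal L)$.*

*Proof.* The choice $V:=(Y-P)^{1/2}$ gives (4).

Regard the problem that defines $\Xi(\mathcal L)$ as the minimization of $\frac12\|Y\|^2$ over symmetric matrices with range in $\mathcal R(\mathcal L)$. In that space it is strictly feasible. Its optimality conditions provide multipliers $w_j$ and $\Omega\succeq0$ with $Y=\Omega+\sum_jw_jPG_jP$ and $\Omega(Y-P)=0$. So $M:=\Omega^{1/2}$ gives (6).

Let $P_k$ be as in (3). Choose $Z_k=\sum_ju_{kj}G_j$ so that $P_{k-1}Z_kP_{k-1}$ is positive semidefinite with range $\mathcal R(P_{k-1}-P_k)$, and put

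$$Q_k:=(P_{k-1}Z_kP_{k-1}+I-P_{k-1})^{1/2}.$$

Then $\mathcal R(Q_k)=\mathcal R(I-P_k)$, which also holds for $k=0$. The matrix $B:=Z_k-Q_kQ_k^T$ satisfies $P_{k-1}BP_{k-1}=0$. It is therefore the sum of $\frac12(I-P_{k-1})B(I+P_{k-1})$ and its transpose, and the former matrix has the form $Q_{k-1}U_k$. Finally, $U_{n+1}$ exists because $P_n=P$. □

**Lemma 3.3.** *Let $z^*$ include the solution of Lemma 3.2, and let $\mathcal K$ be a real truncated ideal containing (4)–(6). If the entries of $G_1,\dots,G_p$ are determined, then so are the entries of $P$ and $Y$.*

*Proof.* Put $R:=(P\ \ V)$. By (4) and substitution, $Y\equiv RR^T$ and $G_j^*\bullet RR^T\equiv0$.

First evaluate (5) at $z^*$ and take the inner product with $RR^T$. This gives

$$\|Q_k^{*T}R\|^2+2\operatorname{trace}(R^TQ_{k-1}^*U_k^*R)\equiv0.$$

If $Q_{k-1}^{*T}R\equiv0$, the second term lies in $\mathcal K$. Since $\mathcal K$ is real, we then get $Q_k^{*T}R\equiv0$. Induction and $I-P^*=U_{n+1}^{*T}Q_n^{*T}$ yield

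$$R\equiv P^*R.\tag{7}$$

Next take the inner product of (5) itself with $Y^*=R^*R^{*T}$. As $u_{kj}G_j\bullet Y^*\equiv u_{kj}G_j^*\bullet Y^*=0$, we obtain

$$\|Q_k^TR^*\|^2+2\operatorname{trace}(R^{*T}Q_{k-1}U_kR^*)\equiv0.$$

The same induction gives $Q_n^TR^*\equiv0$, and so $(I-P)R^*\equiv0$. In particular $P^*\equiv PP^*$. Transposing and using (7), we find $P^*\equiv P^*P\equiv P$.

Now let $\Delta:=Y-Y^*$. From (4) and (7),

$$\Delta\equiv VV^T-V^*V^{*T},\qquad P^*\Delta P^*\equiv\Delta,\qquad G_j^*\bullet\Delta\equiv0.$$

From (6),

$$\Delta\equiv MM^T-M^*M^{*T}+\sum_j(w_j-w_j^*)P^*G_j^*P^*.$$

Taking the inner product of the last congruence with $\Delta$, and using $M^TV\equiv0$ and $M^{*T}V^*=0$, gives

$$\|\Delta\|^2\equiv(VV^T-V^*V^{*T})\bullet(MM^T-M^*M^{*T})\equiv-\|M^{*T}V\|^2-\|M^TV^*\|^2.$$

No product above has degree greater than four. Since $\mathcal K$ is real, $\Delta\equiv0$. □

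### 3.3. Circuits with semidefinite gates

**Definition 3.4.** A *semidefinite circuit* is a straight-line program with real inputs. Each gate does one of the following:

1. It outputs a rational constant, or the sum or product of two earlier values.
2. It outputs $x^\dagger$ for an earlier value $x$, where $x^\dagger:=1/x$ if $x\ne0$ and $0^\dagger:=0$.
3. It reads symmetric matrices $G_1,\dots,G_p$ formed from earlier values. It outputs the entries of $\Pi(\mathcal L)$ and $\Xi(\mathcal L)$, where $\mathcal L:=\{G_1,\dots,G_p\}^\perp$.

Its size is the length of a description which lists all the inputs and outputs of every gate.

**Theorem 3.5.** *Let a semidefinite circuit compute $\Phi:\mathbb R^l\to\mathbb R^{l'}$. In time polynomial in its size, one can construct a rational linear map $\mathcal A$ on a space of symmetric matrices, and $l'$ matrix positions, with the following property. For every $a\in\mathbb R^l$, the LMI*

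$$\mathcal A(W)=(1,\,a,\,\|a\|^2,\,0,\dots,0),\qquad W\succeq0\tag{8}$$

*is feasible, and each of its solutions has $\Phi(a)$ in those positions.*

*Proof.* Introduce a variable for every value in the circuit, with $z_1,\dots,z_l$ for the inputs. Describe gates of type 1 by their defining equations. Describe $w=x^\dagger$ by $x^2w=x$ and $xw^2=w$. Describe gates of type 3 by (4)–(6), with new auxiliary variables for each gate. Let $h_1=0,h_2=0,\dots$ be the resulting system. It has polynomial size. By Lemma 3.2, for each $a$ it has a solution $z^*$ in which all circuit variables take their true values.

Consider the linear functionals $\Lambda$ on $\mathbb R[z]_{10}$ with

$$\Lambda(1)=1,\qquad\Lambda(z_i)=a_i\ \ (i\le l),\qquad\Lambda\Big(\sum_{i\le l}z_i^2\Big)=\|a\|^2,\qquad\Lambda(h_j^2)=0\ \ \forall j,$$

and $\Lambda(f^2)\ge0$ for all $f\in\mathbb R[z]_5$. Let $W$ be the matrix of the form $(f,f')\mapsto\Lambda(ff')$ in the monomial basis of $\mathbb R[z]_5$. These conditions, together with the equations saying that an entry of $W$ depends only on the product of its two monomials, have the form (8) and polynomial size. Evaluation at $z^*$ is a solution.

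For any solution $\Lambda$, let $\mathcal K:=\{f\in\mathbb R[z]_4\mid\Lambda(f^2)=0\}$. By the Cauchy–Schwarz inequality, $\mathcal K$ is a linear space, and $\Lambda(ff')=0$ for $f\in\mathcal K$ and $f'\in\mathbb R[z]_5$. Taking $f'=z_i^2f$ when $\deg f\le3$ shows that $\mathcal K$ is a truncated ideal. Taking $f'=1$ shows that $\Lambda$ vanishes on $\mathcal K$, so $\mathcal K$ is real. It contains every $h_j$.

The inputs are determined, because $\sum_{i\le l}\Lambda((z_i-a_i)^2)=0$. Suppose that the inputs of a gate are determined. For type 1, its output is determined by substitution. For type 2, use the first equation if $x^*\ne0$ and the second if $x^*=0$. For type 3, use Lemma 3.3. By induction, every circuit variable $z_i$ is determined, and so $\Lambda(z_i)=z_i^*$. □

**Remark 1.** Ramana's construction has coefficients which depend on the data of the given problem. In Theorem 3.5, the data of later gates are unknown when $\mathcal A$ is built, and they may be irrational. No regularity is required of any gate.

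**Corollary 3.6.** *Every decision problem that is solvable in polynomial time with an SDFP oracle reduces to SDFP.*

*Proof.* Apply a gate of type 3 to $G_i:=A^i\oplus(-b_i)$. If $(P)$ has a feasible solution $X$, then $X\oplus1\in\mathcal L$, and the last diagonal entry of $\Pi(\mathcal L)$ is $1$. Otherwise every matrix in $\mathcal L\cap\mathbb S^{n+1}_+$ has last diagonal entry $0$, and so does $\Pi(\mathcal L)$.

Now unroll the oracle machine, on the given input, into a Boolean circuit with oracle gates. After clearing denominators and padding with zeros, all queries are integer arrays of one format. Boolean operations and the conversion of bits to integers use gates of type 1. We obtain a semidefinite circuit of polynomial size which outputs the answer, $0$ or $1$. Append to (8) the equation that this output is $1$. □

**Corollary 3.7.** *Given a rational SDO problem, one can construct in polynomial time a semidefinite circuit which tests Assumption 2. If Assumptions 1 and 2 hold, the circuit also outputs the projectors onto $\mathcal B,\mathcal T,\mathcal N$, their ranks, a maximally complementary pair $(X^*,S^*)$, and both degrees of singularity. Comparing any one of these outputs with a given rational number reduces to SDFP.*

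*Proof.* The first diagonal entry of $\Pi(\{x\oplus(-1)\}^\perp)$ is $1$ if $x\ge0$ and $0$ otherwise, so circuits can make comparisons. Gram–Schmidt orthogonalization without normalization uses only gates of types 1 and 2. Hence circuits can pass from a spanning set of a subspace to one of its orthogonal complement.

Consider the matrices $X\oplus S\oplus\tau$ for which there is a $y$ with

$$A^i\bullet X=\tau b_i\ \ \forall i,\qquad S=\tau C-\sum_iy_iA^i.$$

They form a subspace, whose projector $\Pi$ equals $I$ exactly when Assumption 2 holds.

Add the equation $C\bullet X=b^Ty$, and call the resulting subspace $\mathcal L$. Its members satisfy $X\bullet S^\circ+X^\circ\bullet S=\tau X^\circ\bullet S^\circ$. So its nonzero positive semidefinite members have $\tau>0$ and are multiples of optimal solutions. It follows that $\Pi(\mathcal L)=\operatorname{Proj}_{\mathcal B}\oplus\operatorname{Proj}_{\mathcal N}\oplus1$, and that $\Xi(\mathcal L)$, divided by its last entry, gives a maximally complementary pair. The ranks are the traces of the projectors.

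Next, $\mathcal L_D$ is spanned by $S^*$ and the matrices $\sum_iy_iA^i$ with $b^Ty=0$, while $\mathcal L_P=\mathcal L_D^\perp$. Formula (3) then gives both degrees. For the last claim, append the desired comparison to the circuit and apply Theorem 3.5. □

## 4. On the hardness of approximating the optimal partition

We first show that one central solution of an auxiliary problem decides a given instance of SDFP. We describe this solution by polynomial equations and a single inequality which holds with a large margin. We then prove that a moment relaxation of this description is exact, and embed the relaxation in an SDO problem.

### 4.1. A central solution which decides feasibility

We need the following consequence of the bounds of Basu and Roy (2010). It also follows from Lemma A.1 of Mohammad-Nezhad and Terlaky (2018), which is quoted there from Ramana's thesis.

**Lemma 4.1.** *There is a polynomial $\pi$ such that every system of rational quadratic equations of encoding length $L$ which has a real solution has one of norm at most $2^{2^{\pi(L)}}$.*

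Fix an instance of SDFP. By Gaussian elimination and scaling, we may write it as

$$F_0+\sum_{i=1}^py_iF_i\succeq0,\qquad F_i\in\mathbb S^q\text{ rational},\qquad\sum_{i=0}^p\|F_i\|_2\le\tfrac14.\tag{9}$$

If its linear equations are inconsistent, we use a fixed infeasible LMI instead. Put

$$r:=q+2p+2,\qquad\epsilon_0:=1-\frac1{8r},\qquad\epsilon_{j+1}:=\epsilon_j^2,$$

so that $\epsilon_j\le\exp(-2^j/(8r))$. With an additional variable $y_{p+1}=\theta$, define a matrix of order $r$ by

$$S(\delta,y):=\Big(\delta F_0+\sum_{i=1}^py_iF_i+\theta I\Big)\oplus\bigoplus_{i=1}^p\big((1+y_i)\oplus(1-y_i)\big)\oplus\theta\oplus(1-\theta).$$

Let $D_i$ be the coefficient of $y_i$ in $S$. The matrices $D_1,\dots,D_{p+1}$ are linearly independent.

For an index $\ell$, consider the auxiliary problem

$$\bar\theta:=\min\{\theta\mid S(\epsilon_\ell,y)\succeq0\}.\tag{10}$$

Its feasible set is compact, and $S\preceq2I$ on that set. At the point with $y_1=\dots=y_p=0$ and $\theta=\frac12$, we have $S\succeq\frac14I$. The next lemma is a form of the gap estimate of Porkolab and Khachiyan (1997).

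**Lemma 4.2.** *One can compute in polynomial time polynomially bounded indices $\ell,\ell'$ such that $\bar\theta=0$ if (9) is feasible, and $\bar\theta\ge16\epsilon_{\ell'}$ otherwise.*

*Proof.* Apply Lemma 4.1 to $F_0+\sum_iy_iF_i=VV^T$, and choose $\ell$ so that $1/\epsilon_\ell$ exceeds the resulting bound. Then $\bar\theta=0$ exactly when (9) is feasible.

Since (10) is strictly feasible and attains its minimum, its optimality conditions

$$S(\epsilon_\ell,y)=UU^T,\qquad D_i\bullet VV^T=0\ \ (i\le p),\qquad D_{p+1}\bullet VV^T=1,\qquad U^TV=0$$

have a solution, and each solution has $\theta=\bar\theta$. Represent $\epsilon_\ell$ by $\ell$ squaring equations, and append $w\theta=1$. This quadratic system has polynomial length. If (9) is infeasible, the system is solvable and forces $w=1/\bar\theta$. A second use of Lemma 4.1 gives $\ell'$. □

Choose a polynomially bounded $K>\max\{\ell,\ell'\}$ with $64r\epsilon_K\le\epsilon_{\ell'}$, and set $\mu:=\epsilon_K$. Let $y^\mu$ minimize $\theta/4-\mu\log\det S(\epsilon_\ell,y)$. Put $S^\mu:=S(\epsilon_\ell,y^\mu)$ and $X^\mu:=\mu(S^\mu)^{-1}$. Stationarity gives

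$$D_i\bullet X^\mu=0\ \ (i\le p),\qquad D_{p+1}\bullet X^\mu=\tfrac14.$$

**Lemma 4.3.** *We have $\bar\theta\le\theta^\mu\le\bar\theta+\epsilon_{\ell'}/16$ and $2\mu^2I\preceq X^\mu\preceq I$.*

*Proof.* For every $y$,

$$X^\mu\bullet S(\epsilon_\ell,y)=r\mu+\tfrac14(\theta-\theta^\mu).$$

A minimizer of (10) gives $\theta^\mu\le\bar\theta+4r\mu$. The point with $S\succeq\frac14I$ gives $\operatorname{trace}(X^\mu)\le4r\mu+\frac12\le1$. Finally, $S^\mu\preceq2I$ and $\mu\le\frac14$ give $X^\mu\succeq\frac\mu2I\succeq2\mu^2I$. □

### 4.2. Removal of the small eigenvalues

The constraint $X\succeq0$ is needed to single out $X^\mu$. Imposing it directly would leave tiny positive eigenvalues in the solution. We replace it by a condition on a matrix close to the identity, obtained from $X$ by repeated use of

$$\phi_\epsilon(x):=\frac{4\epsilon x}{(x+\epsilon)^2},\qquad0<\epsilon\le1.$$

On $(0,\infty)$, this function increases up to its maximum $\phi_\epsilon(\epsilon)=1$ and then decreases. Also, $\phi_\epsilon(\epsilon^2)=\phi_\epsilon(1)=4\epsilon/(1+\epsilon)^2\ge\epsilon$. Hence

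$$\phi_\epsilon([\epsilon^2,1])\subseteq[\epsilon,1].\tag{11}$$

Let $z\in\mathbb R^N$ collect the scalars $\delta_0,\dots,\delta_{K+1},u,s$, the vector $y$, the entries of symmetric matrices $X,W_1,\dots,W_{K+1}$, and the entries of square matrices $T_1,\dots,T_{K+1}$. All matrices have order $r$. Consider the equations

$$\delta_0=\epsilon_0,\qquad\delta_{j+1}=\delta_j^2\quad(0\le j\le K),\tag{12}$$

$$D_i\bullet X=0\ \ (i\le p),\qquad D_{p+1}\bullet X=\tfrac14,\qquad X\,S(\delta_\ell,y)=\delta_KI,\tag{13}$$

$$W_{K+1}=X-\delta_{K+1}I,\qquad(W_{j+1}+\delta_jI)^2W_j=4\delta_jW_{j+1}\quad(1\le j\le K),\tag{14}$$

$$2T_1=I,\qquad2\delta_{j-1}T_{j+1}=(W_{j+1}+\delta_jI)T_j\quad(1\le j\le K),\tag{15}$$

$$W_{K+1}=4T_{K+1}W_1T_{K+1}^T,\tag{16}$$

$$(\delta_{\ell'}+\theta)u=\delta_{\ell'},\qquad s^2=s,\tag{17}$$

together with the polynomial

$$g:=1-\|W_1-I\|^2-16(s-u)^2-\frac{\|z\|^2}{4N}.\tag{18}$$

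The equations have degree at most three. They and $g$ can be written down in polynomial time.

**Lemma 4.4.** *The system (12)–(17) has a solution $z^*\in[-1,1]^N$ with $X^*=X^\mu$, $y^*=y^\mu$, $W_j^*\succ0$ for all $j$, and $\frac12\le g(z^*)\le1$. In this solution, $s^*=1$ if (9) is feasible and $s^*=0$ otherwise. Moreover, $|s^*-u^*|\le\frac1{16}$.*

*Proof.* Take $\delta_j^*=\epsilon_j$, $X^*=X^\mu$ and $y^*=y^\mu$. Then (12) and (13) hold. By Lemma 4.3, the spectrum of $W_{K+1}^*:=X^\mu-\mu^2I$ lies in $[\epsilon_{K+1},1]$. Define $W_j^*:=\phi_{\epsilon_j}(W_{j+1}^*)$ for $j=K,\dots,1$. Then (14) holds, and (11) gives $\epsilon_jI\preceq W_j^*\preceq I$. In particular,

$$\|W_1^*-I\|^2\le r(1-\epsilon_1)^2\le\tfrac1{16}.$$

Define $T_j^*$ by (15). We claim that $4T_j^*W_1^*T_j^{*T}=W_j^*$. This is clear for $j=1$, and the induction step is

$$4T_{j+1}^*W_1^*T_{j+1}^{*T}=\frac{(W_{j+1}^*+\epsilon_jI)\,W_j^*\,(W_{j+1}^*+\epsilon_jI)}{4\epsilon_j}=W_{j+1}^*.$$

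The claim gives (16). It also gives $4\epsilon_1T_j^*T_j^{*T}\preceq I$, so $\|T_j^*\|_2\le1$.

Finally, put $u^*:=\epsilon_{\ell'}/(\epsilon_{\ell'}+\theta^\mu)$. By Lemmas 4.2 and 4.3, $u^*\in[\frac{16}{17},1]$ if (9) is feasible, and $u^*\in[0,\frac1{17}]$ otherwise. Choose $s^*$ as stated. All coordinates lie in $[-1,1]$, and $g(z^*)\ge1-\frac1{16}-\frac1{16}-\frac14$. □

### 4.3. An exact relaxation of rank two

Let $\mathcal I$ be the span of the products $hf$ of degree at most eight, where $h=0$ is one of the equations (12)–(17) and $f$ is a monomial. Let $\Sigma_k$ be the cone of sums of squares of members of $\mathbb R[z]_k$. Define

$$\mathcal M:=\Sigma_4+g\,\Sigma_3+\mathcal I,\qquad\mathcal K:=\{f\in\mathbb R[z]_4\mid-f^2\in\mathcal M\}.$$

The set $\mathcal M$ is a convex cone. By (18), $1-g$ is a sum of squares of affine functions. If $\psi$ is the sum of any subset of these squares, then

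$$(1-\psi)f^2=gf^2+(1-g-\psi)f^2\in\mathcal M\qquad\text{for all }f\in\mathbb R[z]_3.\tag{19}$$

**Lemma 4.5.** *The set $\mathcal K$ contains every $f\in\mathbb R[z]_4$ with $f(z^*)=0$.*

*Proof.* The identity $-(f+f')^2=(f-f')^2-2f^2-2f'^2$ shows that $\mathcal K$ is a linear space. If $f\in\mathcal K$ has degree at most three, add $-f^2$ to (19) with $\psi=z_i^2/(4N)$ to get $z_if\in\mathcal K$. So $\mathcal K$ is a truncated ideal. It contains each equation $h=0$ of (12)–(17), because $-h^2\in\mathcal I$. By substitution, it suffices to show that all variables are determined. For the $\delta_j$, this follows from (12).

*The vector $y$.* Put $\Delta:=y-y^\mu$ and $H:=\sum_i\Delta_iD_i$. By (13), $X(S^\mu+H)\equiv\mu I$, and therefore

$$X-X^\mu+XH(S^\mu)^{-1}\equiv0.\tag{20}$$

Since $D_i\bullet(X-X^\mu)\equiv0$, we get $\operatorname{trace}(D_iXH(S^\mu)^{-1})\equiv0$.

Write $T:=T_{K+1}$ and $W:=W_1$. Equations (14) and (16) give the congruence $X\equiv4TWT^T+\mu^2I$, of degree three. By the multiplication rule,

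$$f_i:=\operatorname{trace}\big(D_i(4TWT^T+\mu^2I)H(S^\mu)^{-1}\big)\in\mathcal K.$$

Let $a$ run over the columns of $T^TH(S^\mu)^{-1/2}$, whose entries have degree at most two. We have the polynomial identity

$$\sum_i\Delta_if_i=4\sum_aa^TWa+\mu^2\|H(S^\mu)^{-1/2}\|^2.\tag{21}$$

Each $a^TWa$ belongs to $\mathcal M$. Indeed,

$$2a^TWa=\|Wa\|^2+\big(1-\|W-I\|^2\big)\|a\|^2+\big(\|W-I\|^2\|a\|^2-\|(W-I)a\|^2\big).$$

The second term lies in $\mathcal M$ by (19). The third lies in $\Sigma_3$ by Lagrange's identity, applied to each row of $W-I$.

The last term of (21) is a positive definite quadratic form in $\Delta$, because the $D_i$ are linearly independent. So there is a constant $\lambda>0$ with $\sum_i\Delta_if_i-\lambda\|\Delta\|^2\in\mathcal M$. It follows that

$$-\lambda^2\|\Delta\|^2=2\lambda\Big(\sum_i\Delta_if_i-\lambda\|\Delta\|^2\Big)+\sum_i(\lambda\Delta_i-f_i)^2-\sum_if_i^2\in\mathcal M.$$

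Adding back all but one of the squares shows that each $\Delta_i\in\mathcal K$.

*The matrices and $u$.* Now (20) determines $X$. Next, (14) determines $W_{K+1},\dots,W_1$ in turn, since each $W_{j+1}^*+\epsilon_jI$ is invertible. Likewise, (15) determines $T_1,\dots,T_{K+1}$, and the first equation of (17) determines $u$.

*The variable $s$.* Put $f:=s-s^*$ and $\beta:=1-s^*-u^*$, so that $|\beta|\ge\frac{15}{16}$. Since $f\cdot(s-1+s^*)=s^2-s$ and $u$ is determined, we have $f':=\beta f-f\cdot(s-u)\in\mathcal K$. By (19),

$$\big(\tfrac18-\beta^2\big)f^2=\big(f'-f\cdot(s-u)\big)^2-2f'^2+\tfrac18\big(1-16(s-u)^2\big)f^2\in\mathcal M.$$

As $\beta^2>\frac18$, this gives $f\in\mathcal K$. □

**Theorem 4.6.** *From an instance of SDFP, one can compute in polynomial time a rational subspace $\mathcal L\subseteq\mathbb S^k$, with $k>2$, such that:*

1. *$\mathcal L\cap\mathbb S^k_+$ is a ray. Its member $Y^*$ of trace $k$ has rank two, and both positive eigenvalues of $Y^*$ are at least $1$.*
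2. *Some $Z\in\mathcal L^\perp\cap\mathbb S^k_+$ has kernel $\mathcal R(Y^*)$.*
3. *$Y^*_{11}\ge1$ if the instance is feasible, and $Y^*_{11}=0$ otherwise.*

*Proof.* Let $v$ and $v'$ be the vectors of all monomials of degree at most four and at most three, respectively. List $s$ first in $v$. Define

$$\mathcal L:=\{\Lambda(vv^T)\oplus\Lambda(g\,v'v'^T)\mid\Lambda:\mathbb R[z]_8\to\mathbb R\text{ is linear and vanishes on }\mathcal I\}.$$

The order $k$ is polynomially bounded, and a rational basis is found by linear algebra. Evaluation at $z^*$ gives the member

$$\bar Y:=v^*v^{*T}\oplus g(z^*)\,v'^*v'^{*T}.$$

Let $\{f_i\}$ and $\{f_j'\}$ be bases of the polynomials that vanish at $z^*$ and have degree at most four and at most three, respectively. By Lemma 4.5, $\mathcal M$ contains $-f_i^2$ and $-gf_j'^2=(1-g)f_j'^2-f_j'^2$. Hence there are $\psi\in\Sigma_4$ and $\psi'\in\Sigma_3$ with

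$$\Big(\sum_if_i^2+\psi\Big)+g\Big(\sum_jf_j'^2+\psi'\Big)\in\mathcal I.\tag{22}$$

Let $Z_0$ and $Z_1$ be the Gram matrices of the two sums of squares in (22). Then $Z:=Z_0\oplus Z_1$ belongs to $\mathcal L^\perp\cap\mathbb S^k_+$. The terms $f_i^2$ and $f_j'^2$ ensure that each block has corank at most one. Since $Z\bullet\bar Y=0$ and $g(z^*)>0$, the kernel of $Z$ is $\mathcal R(\bar Y)$.

Consequently, the first block of any positive semidefinite member of $\mathcal L$ is a multiple of $v^*v^{*T}$. That block determines $\Lambda$, so $\mathcal L\cap\mathbb S^k_+$ is the ray through $\bar Y$.

The entries of $\bar Y$ lie in $[-1,1]$, so $Y^*$ is $\bar Y$ multiplied by a factor of at least $1$. The positive eigenvalues of $\bar Y$ are $\|v^*\|^2\ge1$ and

$$g(z^*)\|v'^*\|^2\ge\tfrac12(1+\epsilon_0^2+\epsilon_1^2)\ge1.$$

Finally, $\bar Y_{11}=(s^*)^2$, and Lemma 4.4 gives the third claim. □

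**Remark 2.** The proof shows that the degree-eight moment relaxation of (12)–(17) and $g\ge0$ has exactly one normalized solution, with $\Lambda(s)=s^*$. The constraint $g\ge0$ bounds all variables explicitly. Even so, approximating the relaxed maximum of $s$ with error below $\frac12$ decides SDFP. O'Donnell (2017) and Raghavendra and Weitz (2017) had shown that certificates of fixed degree can require doubly exponential coefficients.

### 4.4. The hard SDO problems

For a subspace $\mathcal L\subseteq\mathbb S^k$, let $n:=k+3$ and consider

$$P(\mathcal L):\qquad\min\Big\{w\;\Big|\;X=x\oplus Y\oplus\begin{pmatrix}1&t\\t&w\end{pmatrix}\succeq0,\quad Y-2tI\in\mathcal L,\quad\operatorname{trace}(Y)=k,\quad x=Y_{11}\Big\}.$$

This has the form $(P)$ with $C=e_ne_n^T$, where the zero off-diagonal blocks are imposed by equations. We delete redundant equations to satisfy Assumption 1. In effect the problem minimizes $t^2$, which keeps the possibly ill-conditioned matrix $Z$ out of the dual optimal set. Write $E:=e_1e_1^T\in\mathbb S^k$.

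**Lemma 4.7.** *Suppose that $\mathcal L\cap\mathbb S^k_+\ne\{0\}$. Then $P(\mathcal L)$ has an explicit interior solution with $\frac12I\preceq X^\circ,S^\circ\preceq\frac32I$. Its optimal value is $0$, its only dual optimal solution is $(y^*,S^*)=(0,C)$, and*

$$\mathcal P^*=\{Y_{11}\oplus Y\oplus1\oplus0\mid Y\in\mathcal L\cap\mathbb S^k_+,\ \operatorname{trace}(Y)=k\}.$$

*If some $Z\in\mathcal L^\perp\cap\mathbb S^k_+$ has kernel $\mathcal R(\mathcal L)$, then both degrees of singularity are at most two.*

*Proof.* The matrices $C-\sum_iy_iA^i$ have arbitrary off-diagonal blocks. Their diagonal blocks are

$$\omega,\qquad G+\alpha I-\omega E,\qquad\begin{pmatrix}\beta&-\operatorname{trace}(G)\\-\operatorname{trace}(G)&1\end{pmatrix},\tag{23}$$

where $G\in\mathcal L^\perp$ and $\alpha,\beta,\omega\in\mathbb R$. The dual objective is $-k\alpha-\beta$.

For $X^\circ$, take $Y=I$, $x=w=1$ and $t=\frac12$. For $S^\circ$, take $G=0$, $\alpha=\beta=1$, $\omega=\frac12$ and zero off-diagonal blocks.

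Every feasible solution has $w\ge t^2$. This gives the optimal value and the formula for $\mathcal P^*$. At a dual optimal solution, complementarity gives $\beta=0$. Positive semidefiniteness then gives $\operatorname{trace}(G)=0$, and the objective value gives $\alpha=0$. The first two blocks in (23) now have total trace zero, so they vanish. Thus $S^*=C$, and Assumption 1 gives $y^*=0$.

Now let $Z$ be given. If some $Y\in\mathcal L\cap\mathbb S^k_+$ has $Y_{11}>0$, put $\omega:=0$. Otherwise the first unit vector of $\mathbb R^k$ lies in $\mathcal R(Z)$, and we take a small $\omega>0$. In both cases

$$Z':=\omega\oplus(Z-\omega E)\tag{24}$$

is positive semidefinite, and its kernel is the part of $\mathcal B$ in the first $k+1$ coordinates.

For $\mathcal L_P$, a first step with $C\in\mathcal L_D$ reduces $\mathbb R^n$ to $e_n^\perp$. The block diagonal matrix (23) with $G=Z$, $\alpha=\beta=0$ and this $\omega$ also lies in $\mathcal L_D$. On $e_n^\perp$ its quadratic form is that of $Z'\oplus0$, so a second step reaches $\mathcal B$.

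For $\mathcal L_D$, a first step with a primal optimal solution of maximal rank reduces $\mathbb R^n$ to $\mathcal T+\mathbb Re_n$. The matrix $X^\circ-e_ne_n^T$ lies in $\mathcal L_P$. Since $e_{n-1}\in\mathcal B$, its quadratic form on $\mathcal T+\mathbb Re_n$ is that of $\operatorname{Proj}_{\mathcal T}$. So a second step reaches $\mathcal N$. □

**Theorem 4.8.** *There is a polynomial-time algorithm which maps each instance of SDFP to a rational SDO problem satisfying Assumptions 1 and 2, together with a rational interior solution, such that:*

1. *$\frac12I\preceq X^\circ,S^\circ\preceq\frac32I$.*
2. *The primal and dual optimal solutions are unique, the optimal value is $0$, $n_{\mathcal N}=1$, and $\sigma=1$.*
3. *$d(\mathcal L_P)=d(\mathcal L_D)=2$.*
4. *If the instance is feasible, then $e_1\in\mathcal B$, $n_{\mathcal B}=4$ and $X^*_{11}\ge1$. If it is infeasible, then $e_1\in\mathcal T$, $n_{\mathcal B}=3$ and $X^*_{11}=0$.*

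*Proof.* Take $P(\mathcal L)$ with $\mathcal L$ from Theorem 4.6. By Lemma 4.7, the optimal solutions are

$$X^*=Y^*_{11}\oplus Y^*\oplus1\oplus0,\qquad S^*=e_ne_n^T.$$

The smallest positive eigenvalue of each is $1$. This gives claims 1, 2 and 4. Since $k>2$, we have $\mathcal T\ne\{0\}$. Lemmas 2.2 and 4.7 then give claim 3. □

**Corollary 4.9.**

1. *Given a rational SDO problem with a rational interior solution, an algorithm with an SDFP oracle can compute $n_{\mathcal B},n_{\mathcal T},n_{\mathcal N}$ exactly, and can compute the three projectors and a maximally complementary pair to within $\varepsilon$. Its running time is polynomial in the input length and $\log(1/\varepsilon)$.*
2. *Conversely, SDFP is decided in polynomial time by one call to any procedure which, on the problems of Theorem 4.8, returns one of the following: a subspace at distance less than $1$ from $\mathcal B$; a matrix at spectral distance less than $\frac12$ from $\operatorname{Proj}_{\mathcal B}$; or a matrix at spectral distance less than $\frac12$ from $X^*$.*

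*In particular, the optimal partition can be approximated in polynomial time, whether in general or only on the problems of Theorem 4.8, if and only if SDFP belongs to P.*

*Proof.* The first part follows from Corollary 3.7 by bisection. The optimal solutions are bounded by the number $R$ from the proof of Proposition 2.3. For the second part, subspaces at distance less than $1$ have equal dimension. In the other two cases, compare the $(1,1)$ entry with $\frac12$. □

**Corollary 4.10.** *Deciding whether a rational SDO problem satisfies Assumption 2 is SDFP-complete. For rational problems given with a rational interior solution, each of the following questions is SDFP-complete:*

1. *Does strict complementarity hold?*
2. *Is $d(\mathcal L_P)\le j$, for a given integer $j$?*
3. *Is $n_{\mathcal B}\ge j$, for a given integer $j$?*
4. *Is a given entry of $\operatorname{Proj}_{\mathcal B}$ at least a given rational number?*

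*Proof.* All these questions reduce to SDFP by Corollary 3.7. Theorem 4.8 gives the reverse reduction for questions 3 and 4.

For the others, take $\mathcal L$ from Theorem 4.6 and put $\mathcal L':=\mathcal L^\perp+\mathbb RE$. Its orthogonal complement is $\{Y\in\mathcal L\mid Y_{11}=0\}$. By (2), $\mathcal L'$ contains a positive definite matrix exactly when the instance is feasible.

The problem $\min\{0\mid Y\in\mathcal L',\ \operatorname{trace}(Y)=k,\ Y\succeq0\}$ always has a strictly feasible dual. So it satisfies Assumption 2 exactly when the instance is feasible. Since $E\in\mathcal L'$, Lemma 4.7 applies to $P(\mathcal L')$ and shows that this problem is strictly complementary in exactly the same case. By Lemma 2.2, this also settles question 2, already for $j=1$. □

**Remark 3.** Theorem 4.8 shows that strict complementarity cannot be dropped from Proposition 2.3 unless SDFP belongs to P. The same holds for the lower bound on $\sigma$. Take $\mathcal L$ and $Z$ from Theorem 4.6, scale $Z$ to have trace $1$, and compute a rational $C'\in\mathcal L^\perp$ of trace $1$. Consider

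$$\min\{C'\bullet Y\mid x\oplus Y\succeq0,\ Y\in\mathcal L+\mathbb RI,\ \operatorname{trace}(Y)=k,\ x=Y_{11}\}.$$

An interior solution is given by $X^\circ=I$ and $S^\circ=1\oplus(C'+\alpha I-E)$ with $\alpha>1+\|C'\|_2$. Since $Z-C'$ is orthogonal to $\mathcal L+\mathbb RI$, the matrix $Z'$ in (24) is dual feasible. It is strictly complementary to $Y^*_{11}\oplus Y^*$. Here $e_1\in\mathcal B$ if the instance is feasible, and $e_1\in\mathcal N$ otherwise.

The embedding $P(\mathcal L)$ also shows, with no complexity assumption, that the constant $c$ in (1) can be doubly exponential while $\sigma=1$ and $\gamma=\frac14$.

**Example 4.11.** Following Khachiyan's repeated squaring example, let $J\ge1$, and let $\mathcal L\subseteq\mathbb S^{2J+1}$ consist of the matrices

$$\bigoplus_{j=0}^{J-1}\begin{pmatrix}a&y_j\\y_j&y_{j+1}\end{pmatrix}\oplus a',\qquad y_0=\tfrac12a,\quad y_J=0.$$

Positive semidefiniteness forces everything except $a'$ to vanish. By (2), applied to the leading block of order $2J$, the matrix $Z$ of Lemma 4.7 exists. Thus $P(\mathcal L)$ has order $n=2J+4$, $\sigma=1$, $\gamma=\frac14$, and $X^*_{11}=0$.

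Now take $a=1$ and $y_j=2^{-2^j}$ for $j<J$. Add $2tI$ with $2t=2^{-2^J}$, and choose $a'\ge0$ to meet the trace constraint. With $w=t^2$, this gives a feasible $X'$ with $X'_{11}\ge1$. At $\mu=t^2$, the central solution of $P(\mathcal L)$ satisfies

$$X'\bullet(X^\mu)^{-1}=\frac{w-b^Ty^\mu}{\mu}\le n+1.$$

Hence $X'\preceq(n+1)X^\mu$, and $X^\mu_{11}\ge1/(n+1)$. Any bound $\|X^\mu-X^*\|\le c(n\mu)^{1/4}$ that is valid at this $\mu$ must have

$$c\ge\frac{2^{2^{J-1}}}{(n+1)\,n^{1/4}}.$$

## 5. Concluding remarks

For rational SDO problems with a given interior solution, approximating the optimal partition is equivalent to deciding semidefinite feasibility exactly. The hardness persists with $\sigma=1$, degree of singularity two, and unique optimal solutions of bounded rank. Hence a rounding procedure which approximates a maximally complementary solution in time polynomial in the input size, $1/\sigma$ and $1/\gamma$ would put SDFP in P, and with it PosSLP and simple stochastic games. In the other direction, exact facial reduction is no harder than a single feasibility test.

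These results are relative to SDFP, and they do not decide whether SDFP belongs to P. The reductions are polynomial but far too large for computation. In the problems of Theorem 4.8, the subspace $\mathcal T$ has codimension at most five. We do not know the complexity when $\sigma$ is bounded below and $n_{\mathcal T}$ is bounded above. It is also open whether a polynomial-time algorithm exists for approximating the partition when only $c$ and $\gamma$, but not $\sigma$, are under control.
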